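\documentclass[3p,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\R}{\mathbf R}
\newcommand{\W}{\mathbf W}
\newcommand{\G}{\mathbf G}
\newcommand{\T}{\mathbf T}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\nl}{n_{\rm lin}}
\newcommand{\ns}{n_{\rm sam}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{\textbf{The exact oversampling threshold for uniform approximation of Gaussian random processes}}
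\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a Gaussian process with continuous trajectories on a compact metric space can be recovered from $n$ arbitrary linear measurements, in the uniform norm, with accuracy $\varepsilon$ and reliability $1-\delta\ge 1/2.$ Let $c,\nu>1$ and $1/c+1/\nu<1.$ We prove that a sampling sum with at most $\nu n+n_0(c,\nu)$ suitably chosen nodes recovers the process with accuracy $c\varepsilon$ and the same reliability. The statement is false if $1/c+1/\nu>1.$ No stationarity, smoothness or bandlimitedness is assumed. The proof combines a penalized maximal volume choice of nodes with a Gaussian comparison inequality which has leading constant arbitrarily close to one and an entropy integral as its remainder. For strictly sub-Gaussian processes the situation is different: at any fixed loss of accuracy, the number of samples needed to replace $n$ linear measurements can be at least of order $n^2.$
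\end{abstract}

\begin{keyword}
Sampling theorem \sep Oversampling \sep Uniform approximation \sep Accuracy and reliability \sep Gaussian comparison inequality \sep Sub-Gaussian random process.

\MSC 60G15 \sep 94A20 \sep 41A46
\end{keyword}

\end{frontmatter}

\section{Introduction}

How many samples of a random signal are needed to reconstruct its whole trajectory within a given tolerance and with a given probability? For stationary signals with spectrum in $[-\Lambda,\Lambda)$ the classical tool is the Whittaker-Kotel'nikov-Shannon (WKS) sum with nodes $k\pi/\omega,$ $\omega>\Lambda.$ Belyaev \cite{bel} estimated its mean-square truncation error. Kozachenko and Olenko \cite{ko1} passed from errors at single points to errors of trajectories. They found how many terms are sufficient for accuracy $\varepsilon$ and reliability $1-\delta,$ in $L_p([0,T])$ and in the uniform norm, for strictly $\varphi$-sub-Gaussian processes. Non-bandlimited signals were treated in $L_p([0,T])$ in \cite{ko2}. In \cite{bel,ko1} the oversampling ratio $\nu=\omega/\Lambda$ enters the bounds through the factor $(1-1/\nu)^{-1}.$

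These results give sufficient numbers of samples for one particular scheme. They leave open whether sampling is an efficient way to observe the signal. One could measure Fourier, Karhunen-Lo\`eve or wavelet coefficients instead, see, e.g., \cite{kop}, or the linear functionals which are best for the given process. How much is lost if only values of the signal are available?

This question is studied in information-based complexity, see \cite{rit,tww} and the survey of Novak and Wo\'zniakowski \cite{nw}, where the average case with an $L_p$ error, $p\ne2,$ is listed as open. For the mean $L_2$ error, samples give the same polynomial rates as linear measurements \cite{hww}. In matrix form, the optimal dependence of the $L_2$ error on oversampling was studied by Guruswami and Sinop \cite{gs}. For the uniform norm there has been much recent progress in the deterministic worst case \cite{kpuu,npu}. In particular, Neumayer and Ullrich \cite{nu} used nodes of maximal volume to obtain a sharp comparison for reproducing kernel Hilbert spaces. In probabilistic terms, this result concerns the largest variance of the error at a single point. That quantity does not determine the size of the error trajectory. For instance, the general estimates of Winkle, Steinwart and Haasdonk \cite{wsh} lose a factor $\sqrt n$ when a polynomial rate for the largest standard deviation is converted into a rate for trajectories.

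This article answers the question for trajectories of Gaussian processes. Let $\nl(\varepsilon,\delta)$ and $\ns(\varepsilon,\delta)$ be the least numbers of linear measurements and of samples which give uniform accuracy $\varepsilon$ with reliability $1-\delta.$ Let $c,\nu>1.$ Theorem~\ref{main} shows that
\begin{equation}\label{intro}
\ns(c\varepsilon,\delta)\le \nu\,\nl(\varepsilon,\delta)+n_0(c,\nu)\qquad\mbox{if}\quad \frac1c+\frac1\nu<1,
\end{equation}
for all sample continuous Gaussian processes on compact metric spaces, all $\varepsilon>0$ and all $\delta\in(0,1/2].$ No such inequality holds if $1/c+1/\nu>1.$ Thus an arbitrarily small proportion of extra observations is enough to replace linear measurements by samples. For large numbers of measurements, the worst possible loss of accuracy tends to exactly $(1-1/\nu)^{-1},$ the same expression as in the WKS bounds. The nodes depend on the covariance and are irregular in general.

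The difficulty is that the supremum of the error is governed by its increments at all scales. To observe an increment one needs two samples, whereas (\ref{intro}) allows only $\nu$ samples per measurement. We therefore take samples in large groups with a common reference value. Such nodes need not control every increment, so the Sudakov-Fernique inequality does not apply. They control balls, up to a splitting into a moderate number of parts. Generic chaining, whose use in sampling problems was proposed in \cite{ko1}, converts this property into a bound with an unspecified constant. To find the threshold we prove a comparison inequality in which this constant is arbitrarily close to one.

The plan is the following. Section~\ref{sec2} constructs the nodes and uses only second moments. Section~\ref{sec3} proves the comparison inequality. Section~\ref{sec4} establishes the threshold for uniform approximation. Section~\ref{sec5} shows what remains true and what fails for strictly sub-Gaussian processes. Section~\ref{sec6} lists some open problems.

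Throughout, $L$ stands for positive absolute constants and $C(\eta)$ for constants depending only on $\eta.$ Their values may change from line to line. Hilbert norms are written as $\|\cdot\|$ and the uniform norm as $\|\cdot\|_\infty.$

\section{Stochastic sampling at irregular nodes}\label{sec2}

Let $\HH$ be a real Hilbert space, $V\subset\HH$ a subspace of dimension $n,$ and $Q$ the orthogonal projection onto $V^\perp.$ In applications $\HH$ consists of random variables, $V$ is spanned by the measurements, and $Qx$ is the error of the best linear prediction of $x.$

For a finite set $F\subset\HH$ let $\rad F$ be the radius of the smallest closed ball containing $F.$ The centre of this ball lies in the convex hull of $F.$ By the minimax theorem,
\begin{equation}\label{rad}
(\rad F)^2=\max_\mu\min_w\sum_{x\in F}\mu_x\|x-w\|^2=\max_\mu\frac12\sum_{x,y\in F}\mu_x\mu_y\|x-y\|^2,
\end{equation}
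where $\mu$ runs over the probability distributions on $F.$

\begin{theorem}\label{nodes}
Let $b>1$ and $\eta\in(0,1).$ Let $\A\subset\HH$ be finite, $\sigma>0,$ and $\|Qx\|\le\sigma$ for $x\in\A.$ There is a subspace $U,$ spanned by at most $(1+\eta)nb/(b-1)$ elements of $\A,$ such that the orthogonal projection $P$ onto $U^\perp$ has the following properties:
\begin{enumerate}
\item[\rm 1.] $\|Px\|\le b\|Qx\|$ for all $x\in\A;$
\item[\rm 2.] if $0<\rho\le\sigma,$ $F\subset\A$ and $\rad QF\le\rho,$ then $F$ can be split into at most
\[\exp\left\{C(\eta)\ln^2(2\sigma/\rho)\right\}\]
parts $F',$ each of which satisfies $\rad PF'\le(1+\eta)^3b\rho.$
\end{enumerate}
\end{theorem}

\begin{rem}
Part 1 alone is a weighted form of the maximal volume bound for pointwise errors, cf.\ \cite{nu}, and no novelty is claimed for it. The point of the theorem is that part 2 costs only a proportion $\eta$ of additional nodes.
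\end{rem}

The number of nodes will be estimated by the next lemma.

\begin{lemma}\label{count}
Let $u_1,\dots,u_p\in\HH$ and $\|Qu_i\|\le1.$ If each $u_i$ is at distance at least $b>1$ from the span of the other vectors, then $p\le nb/(b-1).$
\end{lemma}

\begin{proof}
The vectors are linearly independent. Their biorthogonal system $y_1,\dots,y_p,$ taken in their span, satisfies $\|y_i\|\le1/b.$ The orthogonal projection onto this span is $\Pi=\sum_i\langle\,\cdot\,,y_i\rangle u_i.$ As $I-Q$ is an orthogonal projection of rank $n,$
\[p-n\le\tr(Q\Pi)=\sum_{i=1}^p\langle Qu_i,y_i\rangle\le \frac pb.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{nodes}}]
Let $\vol(u_1,\dots,u_p)$ be the square root of the Gram determinant. It equals the distance from $u_i$ to the span of the other vectors times the volume of those vectors. In particular, it is a seminorm in each argument.

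Put $k:=\lceil\eta^{-2}\rceil,$ $r:=\lceil k/\eta\rceil,$ and fix $\tau\in(0,\sigma).$ A \emph{single} is a vector $x/\max(\|Qx\|,\tau),$ $x\in\A.$ A \emph{star} is given by a radius $\rho\in[\tau,2\sigma],$ a centre $\bar x$ which is an average of $k$ not necessarily distinct elements of $\A,$ and a non-empty list of vectors
\[\frac{x-\bar x}{\rho},\qquad\mbox{where}\quad x\in\A,\quad \|Q(x-\bar x)\|\le\rho.\]
A \emph{design} is a finite collection of singles and stars. If $u_1,\dots,u_p$ are all its vectors, then $\|Qu_i\|\le1.$ We define the score of the design as
\[b^{-p}\,\vol(u_1,\dots,u_p)\prod_{\rm stars}\left(\frac{\rho}{4\sigma}\right)^r.\]
The empty design has score 1. A design with positive score has $p\le|\A|.$ Hence there are finitely many choices of its elements, and its radii range over compact intervals. So there is a design of maximal score. Let $U$ be the span of all elements of $\A$ used in it, including those which form the centres.

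Deleting $u_i,$ together with its star if the star becomes empty, cannot increase the score. Therefore $u_i$ is at distance at least $b$ from the span of the other vectors. By Lemma~\ref{count}, $p\le nb/(b-1).$

Every star of this design has at least $r$ vectors. Indeed, a vector of a star of radius $\rho$ is a linear combination of singles, and the absolute values of the coefficients sum to at most $2\sigma/\rho.$ So it can be replaced by one of these singles in such a way that the volume is multiplied by at least $\rho/(2\sigma).$ If the star had $j<r$ vectors, replacing them one after another would multiply the score by at least $(\rho/(2\sigma))^j(4\sigma/\rho)^r>1.$ Thus there are at most $p/r$ stars, and the design uses at most $p+kp/r\le(1+\eta)p$ elements of $\A.$

Adding a single or a star cannot increase the score either. All $u_i$ lie in $U,$ so adding vectors $v_1,\dots,v_j$ multiplies the volume by at least $\vol(Pv_1,\dots,Pv_j).$ Hence $\|Px\|\le b\max(\|Qx\|,\tau)$ for $x\in\A,$ and
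\begin{equation}\label{star}
\vol\left(P(x_1-\bar x),\dots,P(x_j-\bar x)\right)\le(b\rho)^j\left(\frac{4\sigma}{\rho}\right)^r
\end{equation}
for every centre $\bar x,$ every $\rho\in[\tau,2\sigma],$ and all $x_1,\dots,x_j\in\A$ with $\|Q(x_i-\bar x)\|\le\rho.$ Since $\A$ has finitely many subsets, the same $U$ occurs for a sequence of values of $\tau$ tending to zero. For this $U$ part 1 holds, and (\ref{star}) holds for all $\rho\in(0,2\sigma].$

Now let $F$ be as in part 2 and let $w$ be the centre of the smallest ball containing $QF.$ We use Maurey's averaging argument \cite{pis}. There is a random element of $QF$ with mean $w.$ The average of $k$ independent copies of it has mean squared distance at most $\rho^2/k$ from $w.$ So some centre $\bar x$ satisfies $\|Q\bar x-w\|\le\eta\rho,$ and
\[\|Q(x-\bar x)\|\le\rho':=(1+\eta)\rho,\qquad x\in F.\]
Choose $x_1,x_2,\ldots\in F$ for as long as possible, so that each $P(x_i-\bar x)$ is at distance more than $(1+\eta)b\rho'$ from the span of its predecessors. By (\ref{star}) with radius $\rho',$ the procedure stops after
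\[j\le\frac{r\ln(4\sigma/\rho)}{\ln(1+\eta)}\]
steps. All vectors $P(x-\bar x),$ $x\in F,$ are then within $(1+\eta)^2b\rho$ of a subspace of dimension $j.$ By part 1 their projections onto this subspace have norms at most $2b\sigma.$ These projections can be covered by at most $(1+4\sigma/(\eta\rho))^j$ balls of radius $\eta b\rho.$ As $(1+\eta)^2+\eta\le(1+\eta)^3,$ part 2 follows.
\end{proof}

\section{Comparison of Gaussian random processes}\label{sec3}

Let $I$ be a finite set and $a=(a_t)_{t\in I}$ a family of vectors in a Hilbert space. Denote by $\ell(a)$ the expected maximum of the centered Gaussian vector with covariances $\langle a_s,a_t\rangle.$ It depends only on the variogram $D_a(s,t):=\|a_s-a_t\|^2,$ so we also write $\ell[D_a].$ Sums and positive multiples of variograms are variograms, and
\[\ell[D+\lambda^2D']\le\ell[D]+\lambda\,\ell[D'],\qquad\lambda\ge0.\]
The Sudakov-Fernique inequality states that $\ell[D]\le\ell[D']$ if $D\le D'.$ For this inequality, Sudakov's minoration, and the Gaussian concentration and Poincar\'e inequalities we refer to \cite{blm,lt}.

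We also use Talagrand's majorizing measure theorem \cite{tal0,tal1}. If $d$ is a metric on $I$ and $d^2$ is a variogram, then
\begin{equation}\label{mm}
L^{-1}\ell[d^2]\le\inf\max_{t\in I}\sum_{k\ge0}2^{k/2}\diam_d\mathcal P_k(t)\le L\,\ell[d^2].
\end{equation}
The infimum is over nested sequences of partitions with $\mathcal P_0=\{I\}$ and $|\mathcal P_k|\le2^{2^k},$ and $\mathcal P_k(t)$ is the element of $\mathcal P_k$ which contains $t.$

For $F\subset I$ we write $a(F):=\{a_t:t\in F\}.$

\begin{theorem}\label{comp}
Let $\|a_t\|\le\sigma$ and $\|z_t\|\le\sigma$ for $t\in I,$ and let $B:(0,\sigma)\to[1,\infty)$ be non-increasing. Suppose that, for each $\rho\in(0,\sigma),$ every $F\subset I$ with $\rad z(F)\le\rho$ can be split into at most $B(\rho)$ parts $F'$ with $\rad a(F')\le\rho.$ Then for every $\eta\in(0,1)$
\[\ell(a)\le(1+\eta)\,\ell(z)+C(\eta)\int_0^\sigma\sqrt{\ln(2B(\rho))}\,d\rho.\]
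\end{theorem}

\begin{rem}
For $z=0$ this is Dudley's entropy bound \cite{dud}. For $B=1$ the assumption is equivalent, by (\ref{rad}), to the Sudakov-Fernique condition $D_a\le D_z.$ Unlike the error term in Chatterjee's version of that inequality \cite{cha}, the remainder does not involve $|I|.$
\end{rem}

We first prove a lemma of Slepian type, which will be applied at each scale separately. The idea that pairs which cannot form large cliques may be neglected comes from Talagrand's positivity principle for spin glasses \cite{tal2}.

\begin{lemma}\label{slep}
Let $\xi$ and $\zeta$ be centered Gaussian vectors indexed by $I,$ with $\E\xi_t^2=\E\zeta_t^2\le v^2.$ Call a pair $s\ne t$ exceptional if $\E\xi_s\xi_t<\E\zeta_s\zeta_t.$ Suppose that every subset of $I$ in which all pairs are exceptional has at most $J$ elements. Then for all $h\in\mathbb R^I$ and all integers $N\ge2$
\[\E\max_t(h_t+\xi_t)\le\E\max_t(h_t+\kappa_N\zeta_t)+\kappa_Nv\sqrt{2N\ln(2J)},\qquad\kappa_N:=\left(\cos\frac{\pi}{2N}\right)^{-N}.\]
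\end{lemma}

\begin{proof}
Take $\xi$ and $\zeta$ independent and put $Y^\theta:=\xi\sin\theta+\zeta\cos\theta.$ Let $\beta:=\pi/(2N).$ Fix $\theta\in[\beta,\pi/2],$ $\lambda>0$ and $x\in\mathbb R.$ The vector $Y':=\xi\cos\theta-\zeta\sin\theta$ satisfies
\begin{equation}\label{rot}
Y^{\theta-\beta}=Y^\theta\cos\beta-Y'\sin\beta,\qquad \E Y'_sY^\theta_t=\sin\theta\cos\theta\,(\E\xi_s\xi_t-\E\zeta_s\zeta_t).
\end{equation}
Rank the indices by the values $h_t+\lambda Y_t^\theta,$ breaking ties by a fixed order on $I.$ Let $A_s$ be the event that $h_s+\lambda Y^\theta_s>x$ and $s$ ranks above every $t\ne s$ for which the pair $s,t$ is not exceptional. If $\max_t(h_t+\lambda Y^\theta_t)>x,$ then at least one $A_s$ occurs. If $A_s$ and $A_t$ both occur and $s\neq t,$ then the pair $s,t$ is exceptional. So at most $J$ of these events occur simultaneously.

For fixed $s$ write $Y^\theta_t=\gamma_tY'_s+W_t,$ where the vector $W$ is independent of $Y'_s$ (take $\gamma=0$ if $Y'_s=0$). By (\ref{rot}), $\gamma_s=0,$ and $\gamma_t\ge0$ if the pair $s,t$ is not exceptional. Hence, given $W,$ the indicator of $A_s$ is a non-increasing function of the symmetric variable $Y'_s.$ It follows that $\PP(A_s)\le2\,\PP(A_s\cap\{Y'_s\le0\}).$ On the last event $h_s+\lambda Y_s^{\theta-\beta}/\cos\beta>x,$ again by (\ref{rot}). Summing over $s$ gives
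\[\PP\left\{\max_t(h_t+\lambda Y^\theta_t)>x\right\}\le2J\,\PP\left\{\max_t\Big(h_t+\frac{\lambda}{\cos\beta}Y^{\theta-\beta}_t\Big)>x\right\}.\]
Apply this $N$ times, starting from $\theta=\pi/2$ and $\lambda=1.$ For $M:=\max_t(h_t+\xi_t)$ and $M':=\max_t(h_t+\kappa_N\zeta_t)$ we get $\PP\{M>x\}\le(2J)^N\PP\{M'>x\}$ for all $x.$ By Jensen's inequality and Gaussian concentration, for $y>0,$
\[e^{y\E M}\le\E e^{yM}\le(2J)^N\E e^{yM'}\le(2J)^N\exp\left\{y\E M'+y^2\kappa_N^2v^2/2\right\}.\]
It remains to take logarithms and optimize in $y.$
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{comp}}]
Put $d^2:=D_a+D_z$ and $\rho_i:=3\sigma2^{-i},$ $i\ge0.$ After removing repeated points we may assume that $d$ is a metric. Set $B(\rho):=1$ for $\rho\ge\sigma.$ The assumption then holds for all $\rho>0.$ Let $\alpha:=2^{-M},$ where the integer $M\ge2$ will be chosen at the end and will depend only on $\eta.$

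\emph{Step 1. An ultrametric.} Take partitions which are optimal in (\ref{mm}) up to a factor 2. We may assume that they eventually consist of single points. For $s\ne t$ take the $d$-diameter of the smallest element of these partitions containing $s$ and $t,$ and round it up to the nearest $\rho_i.$ This defines an ultrametric $u\ge d.$ Call the classes of the equivalence relation $u(s,t)\le\rho_i$ the $i$-cells, and let $\chi_i(s,t)$ be the indicator of this relation. Then $u^2=\frac34\sum_{i\ge0}\rho_i^2(1-\chi_{i+1})$ is a variogram. The $u$-diameter of each element of the partitions is at most twice its $d$-diameter. So (\ref{mm}) gives
\begin{equation}\label{ultra}
\ell[u^2]\le L\,\ell[d^2]\le L\,(\ell(a)+\ell(z)).
\end{equation}
Choose a representative in each $i$-cell, and let $\pi_it$ be the representative of the $i$-cell of $t.$

\emph{Step 2. Separation of scales.} Let $\Delta:=D_a-D_z$ and
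\[\Delta_i(s,t):=(\chi_i-\chi_{i+1})(s,t)\left(\Delta(\pi_{i+M}s,\pi_{i+M}t)-\alpha\rho_i^2\right).\]
The first factor is the indicator of $u(s,t)=\rho_i.$ Only the finitely many levels $i$ which occur in this way are considered below. If $u(s,t)=\rho_i,$ then $u(\pi_{i+M}s,\pi_{i+M}t)=\rho_i$ too, and each point is within $\alpha\rho_i$ of its representative. So passing to the representatives changes each of $D_a$ and $D_z$ by at most $4\alpha\rho_i^2.$ Therefore
\begin{equation}\label{split}
\Delta\le\sum_i\Delta_i+9\alpha u^2.
\end{equation}

Say that a kernel has size $m$ if it can be written as $\langle f_s,g_t\rangle$ with $\|f_s\|^2\le m$ and $\|g_t\|^2\le m.$ Direct sums and tensor products show that sizes add under sums and differences of kernels and multiply under products. Each $\chi_i$ has size 1. If $\|v_t\|\le\rho_i$ for all $t,$ then $\|v_s-v_t\|^2$ has size $4\rho_i^2.$ Apply this to $v_t=a_{\pi_{i+M}t}-a_{\pi_it},$ and likewise to $z.$ As $\pi_is=\pi_it$ whenever $\chi_i(s,t)=1,$ we find that $\Delta_i/2,$ regarded as a kernel on the $(i+M)$-cells, has size $9\rho_i^2.$

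Take the corresponding vectors $f,g$ and put $p^i:=(f-g)/2,$ $q^i:=(f+g)/2.$ These families are constant on $(i+M)$-cells and have norms at most $3\rho_i.$ Since $\Delta_i$ is symmetric and vanishes on the diagonal,
\begin{equation}\label{pq}
\langle q^i_s,q^i_t\rangle-\langle p^i_s,p^i_t\rangle=\frac{\Delta_i(s,t)}2,\qquad\|p^i_t\|=\|q^i_t\|,\qquad D_{p^i}-D_{q^i}=\Delta_i.
\end{equation}
Let $D_p:=\sum_iD_{p^i}$ and $D_q:=\sum_iD_{q^i}.$ We have $D_{q^i}\le36\rho_i^2,$ and $D_{q^i}(s,t)=0$ unless $\alpha\rho_i\le u(s,t)/2.$ Together with (\ref{split}) this gives
\begin{equation}\label{two}
D_a+D_q\le D_z+D_p+9\alpha u^2,\qquad D_q\le12\alpha^{-2}u^2.
\end{equation}

\emph{Step 3. Exceptional pairs.} By (\ref{pq}), a pair is exceptional for the Gaussian vectors associated with $p^i$ and $q^i$ exactly when $\Delta_i(s,t)>0.$ Take a set in which all pairs are exceptional, and let $F$ be its image under $\pi_{i+M}.$ Then $F$ has the same cardinality, and
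\[D_z(s,t)+\alpha\rho_i^2<D_a(s,t)\le\rho_i^2,\qquad s,t\in F,\ s\ne t.\]
In particular, $D_z\le(1-\alpha)D_a$ on $F.$ By (\ref{rad}), $\rad z(F')\le\sqrt{1-\alpha}\,\rad a(F')$ for every $F'\subset F.$ Hence a subset $F'$ with $\rad a(F')\le\rho$ splits into at most $B(\rho\sqrt{1-\alpha})$ parts whose images under $a$ have radii at most $\rho\sqrt{1-\alpha}.$

Let $k$ be the least integer for which $\vartheta:=(1-\alpha)^{k/2}\le\sqrt\alpha/2.$ Start from $\rad a(F)\le\rho_i$ and split $k$ times. On each resulting part $D_a\le\alpha\rho_i^2,$ so each part is a single point. Thus
\[|F|\le J_i:=B(\vartheta\rho_i)^k.\]
As $B$ is non-increasing and $\vartheta\le1/4,$
\begin{equation}\label{err}
\mathcal E:=9\sum_i\rho_i\sqrt{\ln(2J_i)}\le\frac{18\sqrt k}{\vartheta}\int_0^\sigma\sqrt{\ln(2B(\rho))}\,d\rho.
\end{equation}

\emph{Step 4. Interpolation.} Since $\kappa_N\to1,$ there is $N=N(\alpha)$ with $N\ge12\alpha^{-3}$ and $\kappa_N^2-1\le\alpha^3/12.$ Let $D$ be any variogram. Realize $D+D_p/N$ by a sum of independent Gaussian vectors, one for $D$ and one for each $p^i/\sqrt N.$ Replace the vectors $p^i/\sqrt N$ by $\kappa_Nq^i/\sqrt N,$ one level at a time. At each replacement condition on the sum $h$ of all the other summands and apply Lemma~\ref{slep} with $v=3\rho_i/\sqrt N.$ Using also the second inequality in (\ref{two}), we obtain
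\begin{equation}\label{swap}
\ell\left[D+\frac{D_p}N\right]\le\ell\left[D+\frac{\kappa_N^2D_q}N\right]+\mathcal E\le\ell\left[D+\frac{D_q+\alpha u^2}N\right]+\mathcal E.
\end{equation}
Put $D_*:=D_z+10\alpha u^2.$ The first inequality in (\ref{two}), followed by (\ref{swap}) with $D+(D_z+9\alpha u^2)/N$ in place of $D,$ yields
\[\ell\left[D+\frac{D_a+D_q}N\right]\le\ell\left[D+\frac{D_*+D_q}N\right]+\mathcal E.\]
Use this for $D=\left((N-1-j)D_a+jD_*\right)/N,$ $j=0,\dots,N-1.$ The inequalities telescope. As $D_q/N\le\alpha u^2,$
\[\ell(a)\le\ell\left[D_a+\frac{D_q}N\right]\le\ell\left[D_*+\frac{D_q}N\right]+N\mathcal E\le\ell(z)+\sqrt{11\alpha}\;\ell[u^2]+N\mathcal E.\]
Choose $\alpha$ so that $L\sqrt{11\alpha}\le\eta/3,$ with $L$ from (\ref{ultra}). Since $(1+\eta/3)/(1-\eta/3)\le1+\eta,$ the theorem follows from (\ref{ultra}) and (\ref{err}).
\end{proof}

\section{Uniform approximation}\label{sec4}

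Let $\T$ be a compact metric space and $\X(t),$ $t\in\T,$ a real centered Gaussian process with continuous trajectories. Let $\HH\subset L_2(\Omega)$ be a closed subspace of centered Gaussian variables which contains all $\X(t).$ Its elements are called \emph{linear measurements}. They include all continuous linear functionals of the trajectory. One may also include noisy observations and, if $\X$ extends to a larger set, its values outside $\T.$

\begin{definition}\label{defn}
Let $\varepsilon>0$ and $0<\delta<1.$ The number $\nl(\varepsilon,\delta)$ is the least $n$ for which there are $\xi_1,\dots,\xi_n\in\HH$ and a Borel map $\Psi:\mathbb R^n\to C(\T)$ with
\[\PP\left\{\|\X-\Psi(\xi_1,\dots,\xi_n)\|_\infty>\varepsilon\right\}\le\delta.\]
The number $\ns(\varepsilon,\delta)$ is defined in the same way, with $\xi_k=\X(t_k)$ for some $t_k\in\T.$ Following {\rm\cite{ko1}}, we call $\varepsilon$ the accuracy and $1-\delta$ the reliability.
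\end{definition}

For a finite-dimensional $V\subset\HH$ let $\X_V(t)$ be the orthogonal projection of $\X(t)$ onto $V.$ The process $\X-\X_V$ is continuous and independent of $V.$ Anderson's inequality \cite{and} states that a centered Gaussian measure of a symmetric convex set does not increase under translations. Hence, among all reconstructions from measurements which span $V,$ the process $\X_V$ has the best reliability for every accuracy. If $V$ is spanned by $\X(s),$ $s\in S,$ for a finite $S\subset\T,$ the projection is a sampling sum
\begin{equation}\label{sum}
\X_S(t)=\sum_{s\in S}w_s(t)\,\X(s),
\end{equation}
whose continuous weights $w_s$ depend only on $S$ and the covariance function.

\begin{theorem}\label{main}
Let $c>1$ and $\nu>1.$
\begin{enumerate}
\item[\rm 1.] If $1/c+1/\nu<1,$ there is a constant $n_0=n_0(c,\nu)$ with the following property. For every process $\X$ as above and every $V\subset\HH$ of dimension $n$ there is a set $S\subset\T$ with $|S|\le\nu n+n_0$ such that
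\begin{equation}\label{dom}
\PP\left\{\|\X-\X_S\|_\infty>c\varepsilon\right\}\le\PP\left\{\|\X-\X_V\|_\infty>\varepsilon\right\}
\end{equation}
for all $\varepsilon>0$ for which the right-hand side is at most $1/2.$ For the same set, $\E\|\X-\X_S\|_\infty\le c\,\E\|\X-\X_V\|_\infty.$ In particular,
\[\ns(c\varepsilon,\delta)\le\nu\,\nl(\varepsilon,\delta)+n_0,\qquad\varepsilon>0,\quad0<\delta\le1/2.\]
\item[\rm 2.] Let $1/c+1/\nu>1,$ $\delta\in(0,1)$ and $n_0\ge0.$ For every sufficiently large $n$ there are a centered Gaussian process on $[0,1]$ with continuous trajectories and $\varepsilon>0$ such that
\[\nl(\varepsilon,\delta)\le n\qquad\mbox{and}\qquad\ns(c\varepsilon,\delta)>\nu n+n_0.\]
\end{enumerate}
\end{theorem}

\begin{rem}
Part 1 remains true if the $n$ competing measurements are chosen adaptively, with $n$ fixed in advance. Indeed, conditionally on their outcomes, $\X$ is a translate of a copy of $\X-\X_V,$ where $V$ is spanned by the measurements actually made, see \cite{tww}. By Anderson's inequality, one of these fixed spaces does at least as well as the adaptive method for the given $\varepsilon.$
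\end{rem}

Theorem~\ref{comp} compares expectations, while (\ref{dom}) concerns arbitrarily small probabilities. The next lemma connects the two. For a continuous centered Gaussian process $\Y$ on a compact metric space, with independent copies $\Y^{(k)},$ put
\[\sigma(\Y):=\max_t\left(\E\Y^2(t)\right)^{1/2},\qquad e_K(\Y):=\E\max_{k\le K}\|\Y^{(k)}\|_\infty,\]
\[q_\delta(\Y):=\min\left\{\varepsilon\ge0:\PP\{\|\Y\|_\infty>\varepsilon\}\le\delta\right\}.\]
By Anderson's inequality, none of these quantities increases when $\Y$ is replaced by $\Y-\Y_V.$

\begin{lemma}\label{quant}
For all $K\ge1$
\begin{equation}\label{eK}
L^{-1}\sigma(\Y)\sqrt{\ln(2K)}\le e_K(\Y)\le L\,e_1(\Y)\sqrt{\ln(2K)}.
\end{equation}
If $0<\delta\le1/2$ and $K=\lceil1/\delta\rceil,$ then
\begin{equation}\label{eq}
|e_K(\Y)-q_\delta(\Y)|\le3\sigma(\Y),\qquad e_1(\Y)\le e_K(\Y)\le6q_\delta(\Y).
\end{equation}
\end{lemma}

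\begin{proof}
We omit the argument $\Y.$ The lower bound in (\ref{eK}) follows by considering a point of maximal variance. Gaussian concentration gives $e_K\le e_1+\sigma\sqrt{2\ln K},$ and $\sigma\le\sqrt{\pi/2}\,e_1.$ This proves the upper bound.

By the Poincar\'e inequality, $M:=\max_{k\le K}\|\Y^{(k)}\|_\infty$ has variance at most $\sigma^2.$ Also,
\[\PP\{M\le q_\delta\}\ge(1-\delta)^K\ge\frac18,\qquad\PP\{M\ge q_\delta\}\ge1-(1-\delta)^K\ge\frac12.\]
If $|e_K-q_\delta|>3\sigma,$ one of these probabilities would be at most $1/9$ by Chebyshev's inequality. Finally, $q_\delta\ge2\sigma/3,$ because the median of the absolute value of a standard normal variable exceeds $2/3.$ Hence $e_K\le q_\delta+3\sigma\le6q_\delta.$
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{main}}]
We begin with part 1. Choose $b$ with $\nu/(\nu-1)<b<c,$ and then $\eta\in(0,1)$ so small that
\[(1+\eta)\frac b{b-1}\le\nu,\qquad c':=(1+\eta)^4b+\eta<c.\]
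Let $\gamma\in(0,1)$ be a constant, depending only on $c$ and $\nu,$ to be fixed below.

\emph{Step 1. Reduction of the variance.} Put $\Y:=\X-\X_V.$ By Sudakov's minoration the set $\{\Y(t):t\in\T\}\subset\HH$ is covered by at most $n_1:=\exp(L/\gamma^2)$ closed balls of radius $\gamma e_1(\Y).$ Adding their centres to $V,$ we get a space $V'$ of dimension at most $n+n_1$ such that $\Z:=\X-\X_{V'}$ satisfies
\begin{equation}\label{sig}
\sigma:=\sigma(\Z)\le\gamma e_1(\Y).
\end{equation}
We set $n_0:=\nu n_1.$ If $\sigma=0,$ all $\X(t)$ lie in $V',$ and at most $n+n_1$ samples recover $\X$ exactly. So assume that $\sigma>0.$

\emph{Step 2. Choice of nodes.} Consider $\W(s,t):=\X(s)-\X(t)$ on the compact set of pairs at distance at most $h.$ By continuity of trajectories and dominated convergence, $e_1(\W)\to0$ as $h\to0.$ By (\ref{eK}) we can fix $h>0$ such that $\sigma(\W)\le\sigma$ and $e_K(\W)\le\eta e_K(\Z)$ for all $K$ simultaneously. Let $\T_0$ be a finite $h$-net of $\T.$

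Apply Theorem~\ref{nodes} to $V'$ and $\A:=\{\pm\X(t):t\in\T_0\}.$ It gives a set $S\subset\T_0$ with $|S|\le\nu(n+n_1).$ In the notation of that theorem, $\Z(t)=Q\X(t)$ and $\R(t):=\X(t)-\X_S(t)=P\X(t).$ Let $\R_0$ be the restriction of $\R$ to $\T_0.$ Since $\R(s)-\R(t)=P\W(s,t),$
\begin{equation}\label{disc}
e_K(\R)\le e_K(\R_0)+\eta e_K(\Z),\qquad\sigma(\R)\le(b+1)\sigma.
\end{equation}

\emph{Step 3. Comparison of $K$ copies.} Let $\beta:=(1+\eta)^3b$ and $I:=\A\times\{1,\dots,K\}.$ In the orthogonal sum of $K$ copies of $\HH,$ let $z_{(x,k)}$ and $a_{(x,k)}$ be the vectors $Qx$ and $Px/\beta$ placed in the $k$-th summand. Their norms are at most $\sigma,$ and
\[\ell(z)\le e_K(\Z),\qquad\ell(a)=e_K(\R_0)/\beta.\]
Let $0<\rho<\sigma,$ $F\subset I$ and $\rad z(F)\le\rho.$ The centre $w=(w_1,\dots,w_K)$ of the smallest ball containing $z(F)$ has norm at most $\sigma.$ So there are at most $(\sigma/(\eta\rho))^2$ indices $k$ with $\|w_k\|>\eta\rho.$ For each of them we split $\{x:(x,k)\in F\}$ by part 2 of Theorem~\ref{nodes}. For all the remaining $(x,k)\in F$ we have
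\[\|Qx\|\le\|Qx-w_k\|+\|w_k\|\le(1+\eta)\rho,\]
and hence $\|a_{(x,k)}\|\le\rho$ by part 1 of that theorem. These elements form one more part. Thus Theorem~\ref{comp} applies with
\[B(\rho)=1+\left(\frac{\sigma}{\eta\rho}\right)^2\exp\left\{C(\eta)\ln^2\frac{2\sigma}{\rho}\right\}.\]
This function does not depend on $K,$ and the integral in Theorem~\ref{comp} is at most $C(\eta)\sigma.$ Together with (\ref{disc}) we obtain
\begin{equation}\label{allK}
e_K(\R)\le c'e_K(\Z)+C_1\sigma,\qquad K\ge1,
\end{equation}
where $C_1$ depends only on $b$ and $\eta.$

\emph{Step 4. Passage to quantiles.} Put $C_2:=C_1+3(b+1)+3c'$ and fix $\gamma\le(c-c')/(6C_2).$ For $\delta\in(0,1/2]$ use (\ref{allK}) with $K=\lceil1/\delta\rceil.$ By (\ref{eq}), (\ref{sig}) and (\ref{disc}),
\[q_\delta(\R)\le c'q_\delta(\Z)+C_2\sigma\le c'q_\delta(\Y)+6C_2\gamma\,q_\delta(\Y)\le c\,q_\delta(\Y).\]
The right-hand side of (\ref{dom}) is positive because $\sigma>0.$ Taking it as $\delta,$ we have $q_\delta(\Y)\le\varepsilon,$ and (\ref{dom}) follows. The bound for expectations follows from (\ref{allK}) with $K=1$ and (\ref{sig}).

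We now prove part 2. The example is a stationary periodic sequence whose spectrum is very large on a band and equal to one outside it. Choose $\theta$ with $1-1/c<\theta<1/\nu$ and let $N:=\lceil n/\theta\rceil.$ Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ onto the span of the sequences $\cos(2\pi jk/N)$ and $\sin(2\pi jk/N),$ $1\le k\le n/2,$ together with the constants if $n$ is odd. It has rank $n,$ and its diagonal entries equal $n/N.$ For a standard Gaussian vector $g\in\mathbb R^N$ put
\[\xi:=N\Pi g+(I-\Pi)g,\qquad\X(t):=\sum_{j=1}^N\xi_jf_j(t),\]
where $f_j:[0,1]\to[0,1]$ are continuous functions with disjoint supports and $f_j(t_j)=1$ at some points $t_j.$

The coordinates of $\Pi g$ span a space $V$ of dimension $n.$ The error $\X-\X_V$ has the coefficient vector $(I-\Pi)g,$ whose coordinates have variance $v^2:=1-n/N.$ For $\varepsilon:=v\sqrt{2\ln N}$ we get
\[\PP\{\|\X-\X_V\|_\infty>\varepsilon\}\le N\,\PP\left\{|g_1|>\sqrt{2\ln N}\right\}\to0,\qquad n\to\infty.\]

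The inverse of the covariance matrix of $\xi$ is $N^{-2}\Pi+I-\Pi.$ So the conditional variance of $\xi_j$ given all the other coordinates is $s^2:=(v^2+n/N^3)^{-1},$ and $cv/s\to c(1-\theta)<1.$ Each sample reveals at most one coordinate. With at most $\nu n+n_0$ samples and large $n,$ at least $N':=(1-\nu\theta)N/2$ coordinates remain unobserved. Fix a reconstruction from these samples and an unobserved index $j.$ Given all coordinates except $\xi_j,$ the errors at the points $t_i,$ $i\ne j,$ are determined. The error at $t_j$ is then at most $c\varepsilon$ in absolute value with conditional probability at most $\PP\{s|g_1|\le c\varepsilon\}.$ Repeating this for every unobserved $j,$ we see that accuracy $c\varepsilon$ is achieved with probability at most
\[\PP\left\{|g_1|\le\frac{cv}s\sqrt{2\ln N}\right\}^{N'}\le\left(1-N^{-\lambda}\right)^{N'}\to0.\]
Here $\lambda$ is any fixed number with $c^2(1-\theta)^2<\lambda<1,$ and $n$ is large. This completes the proof.
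\end{proof}

\begin{cor}\label{limit}
Let $c(n,m,\delta)$ be the infimum of all $c>1$ such that $\nl(\varepsilon,\delta)\le n$ implies $\ns(c\varepsilon,\delta)\le m$ for every $\varepsilon>0$ and every sample continuous centered Gaussian process on a compact metric space. Then for $\nu>1$ and $0<\delta\le1/2$
\[\lim_{n\to\infty}c(n,\lfloor\nu n\rfloor,\delta)=\left(1-\frac1\nu\right)^{-1}.\]
\end{cor}

\begin{proof}
If $c>(1-1/\nu)^{-1},$ apply part 1 of Theorem~\ref{main} with some $\nu'<\nu$ satisfying $1/c+1/\nu'<1.$ For large $n$ we have $\nu'n+n_0\le\lfloor\nu n\rfloor.$ The lower bound is part 2.
\end{proof}

\begin{example}
Suppose that $n$ terms of a wavelet, Karhunen-Lo\`eve or WKS expansion approximate a continuous Gaussian process on $[0,T],$ or a field on a cube, uniformly with accuracy $\varepsilon$ and reliability $1-\delta\ge1/2.$ If $n$ exceeds an absolute constant, then $2n$ samples taken in the same set give accuracy $2.01\varepsilon,$ and $\lfloor1.1n\rfloor$ samples give accuracy $11.01\varepsilon,$ with the same reliability. The absolute constant does not depend on the process, the dimension of the cube, $\varepsilon$ or $\delta.$
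\end{example}

\section{Strictly sub-Gaussian random processes}\label{sec5}

In \cite{ko1} Gaussian and strictly sub-Gaussian processes obey the same bounds. For the present problem the two classes behave differently.

\begin{definition}{\rm\cite{bk,ko1}}
A centered process $\X$ with finite variances is strictly sub-Gaussian with determinative constant $C_{\X}$ if
\[\E e^{\xi}\le\exp\left\{C_{\X}^2\,\E\xi^2/2\right\}\]
for every finite linear combination $\xi$ of its values.
\end{definition}

This is the class $SSub_\varphi(\Omega)$ with $\varphi(x)=x^2/2.$ For such processes we use Definition~\ref{defn} with $\HH$ equal to the closed linear span of the values. The sum (\ref{sum}) depends only on the covariance, so guarantees obtained in the Gaussian model carry over up to a constant.

\begin{cor}\label{sub}
Let $\X$ be a strictly sub-Gaussian process on $\T$ and $\G$ a centered Gaussian process with the same covariance. Assume that both have continuous trajectories. Let $c,\nu>1,$ $1/c+1/\nu<1,$ $0<\delta\le1/2,$ and let $n$ be the number $\nl(\varepsilon,\delta)$ for $\G.$ Then there is $S\subset\T$ with $|S|\le\nu n+n_0(c,\nu)$ such that
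\[\PP\left\{\|\X-\X_S\|_\infty>L\,C_{\X}\,c\,\varepsilon\right\}\le\delta.\]
\end{cor}

\begin{proof}
By Theorem~\ref{main} there is such a set with $q_\delta(\R)\le c\varepsilon,$ where $\R:=\G-\G_S.$ The process $\X-\X_S$ has the covariance of $\R$ and determinative constant $C_{\X}.$ The generic chaining tail bound and the majorizing measure theorem, see \cite[Chapter~2]{tal1}, give
\[\|\X-\X_S\|_\infty\le L\,C_{\X}\left(e_1(\R)+\sigma(\R)\sqrt{\ln(2/\delta)}\right)\]
with probability at least $1-\delta.$ By Lemma~\ref{quant} the expression in parentheses is at most $Lq_\delta(\R).$
\end{proof}

In this corollary $n$ cannot be replaced by the number of linear measurements needed for $\X$ itself.

\begin{theorem}\label{neg}
For all $n\ge3$ and $\delta\in(0,1)$ there is a strictly sub-Gaussian process $\X$ on $[0,1],$ with continuous trajectories and $C_{\X}=1,$ such that $\nl(2,\delta)\le n,$ while every reconstruction $\widehat\X$ from samples at $m$ fixed points satisfies
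\[\PP\left\{\|\X-\widehat\X\|_\infty\le\varepsilon\right\}\le\frac{16(\varepsilon+1)^2(n+\pi^2m)}{(n-2)^2},\qquad\varepsilon>0.\]
In particular, for fixed $c\ge1$ and large $n$ we have $\ns(2c,1/2)\ge n^2/(Lc^2).$
\end{theorem}

\begin{proof}
Let $(u_i)$ be a finite list of unit vectors in $\mathbb R^n$ which contains a $1/2$-net of the unit sphere and $M\ge n/\delta$ copies of each coordinate vector. Let $g$ be a standard Gaussian vector in $\mathbb R^n.$ Let $\zeta_i$ be independent variables, independent of $g,$ with density $\psi^2,$ where $\psi(x):=\cos(\pi x/2)$ for $|x|\le1$ and $\psi(x):=0$ otherwise. With functions $f_i$ and points $t_i$ as in the proof of Theorem~\ref{main}, put
\[\xi_i:=\langle g,u_i\rangle+\zeta_i,\qquad\X(t):=\sum_i\xi_if_i(t).\]
Direct integration gives
\[\E e^{\lambda\zeta_i}=\frac{\pi^2\sinh\lambda}{\lambda(\pi^2+\lambda^2)}=\prod_{k\ge2}\left(1+\frac{\lambda^2}{\pi^2k^2}\right)\le\exp\left\{\frac{\lambda^2\,\E\zeta_i^2}2\right\},\]
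because $\E\zeta_i^2/2$ is the coefficient of $\lambda^2$ in the product. By independence, $C_{\X}=1.$

Average the variables $\xi_i$ over the $M$ copies of each coordinate vector. These $n$ measurements form a vector $\hat g$ with $\E\|\hat g-g\|^2\le n/M\le\delta,$ where the norm is Euclidean. The uniform error of $\sum_i\langle\hat g,u_i\rangle f_i$ is at most $\|\hat g-g\|+1.$ Hence $\nl(2,\delta)\le n.$

A reconstruction from $m$ samples is a function of at most $m$ of the variables $\xi_i,$ say $y=(\xi_i)_{i\in O}.$ The joint density of $(g,y)$ is $\Phi^2,$ where
\[\Phi(x,y):=(2\pi)^{-n/4}e^{-\|x\|^2/4}\prod_{i\in O}\psi(y_i-\langle x,u_i\rangle).\]
As $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2/4,$
\begin{equation}\label{fisher}
\iint\|\nabla_x\Phi\|^2\,dx\,dy=\frac{n+\pi^2|O|}4\le\frac{n+\pi^2m}4.
\end{equation}
If $\|\X-\widehat\X\|_\infty\le\varepsilon,$ then $g$ belongs to
\[A_y:=\left\{x\in\mathbb R^n:|\langle x,u_i\rangle-\widehat\X(t_i)|\le\varepsilon+1\ \mbox{for all}\ i\right\}.\]
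By the net property, $A_y$ has diameter at most $4(\varepsilon+1).$ If $A_y$ is not empty, take $x_0\in A_y.$ Hardy's inequality in $\mathbb R^n$ gives
\[\int_{A_y}\Phi^2\,dx\le16(\varepsilon+1)^2\int\frac{\Phi^2\,dx}{\|x-x_0\|^2}\le\frac{64(\varepsilon+1)^2}{(n-2)^2}\int\|\nabla_x\Phi\|^2\,dx.\]
Integration over $y$ and (\ref{fisher}) finish the proof.
\end{proof}

\section{Conclusions}\label{sec6}

For uniform approximation of continuous Gaussian processes with reliability at least $1/2,$ the curve $1/c+1/\nu=1$ separates the pairs of accuracy loss and oversampling which can always be achieved, up to a bounded number of additional samples, from those which cannot. Consequently, every such accuracy and reliability estimate for a linear expansion yields one for a sampling sum. For strictly sub-Gaussian processes no such principle holds, even with determinative constant one.

The following problems remain open:
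\begin{itemize}
\item to decide the boundary case $1/c+1/\nu=1,$ and to find the true size of $n_0(c,\nu),$ for which our proof gives a very large value;
\item to construct the nodes by an efficient algorithm, since the proof of Theorem~\ref{nodes} uses a global maximization;
\item to find the threshold within the class of stationary bandlimited processes on an interval;
\item to determine whether the order $n^2$ in Theorem~\ref{neg} is the largest possible when the $n$ measurements are used by a linear reconstruction.
\end{itemize}

\end{document}
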